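\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}

\begin{document}

\title{Anchored Sparse SOS Relaxations for Finding All Real Solutions of
Discretized Elliptic Systems at a Mesh Independent Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that all real solutions of a discretized nonlinear elliptic
system $\Delta u=p(x,u,\nabla u)$ within given bounds can be extracted from one
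semidefinite program whose size is linear in the number of grid points. The
program is a sparse least squares relaxation of the kind proposed by Nie and
Demmel. Each block consists of $3^d$ neighboring nodes and a fixed number of
anchor nodes, and no chordal extension is used. If the differential equation has
finitely many real solutions within the bounds, each isolated among complex
solutions, then at an order independent of the mesh the optimal moments are
exactly the mixtures of the discrete solutions, and the flat extension condition
holds. This is true in every dimension, on domains with holes, and at degenerate
solutions. For dissipative systems no bounds need to be imposed. We also bound
the order linearly in the number of solutions and a condition number, and show
that the result fails without anchors.
\end{abstract}

{\bf Key words:} sum of squares (SOS), sparsity, polynomial system, nonlinear
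elliptic equations, mesh independence, flat extension, determining nodes

\section{Introduction}

Finite differences turn a boundary value problem with polynomial nonlinearity
into a large polynomial system $g_1=\cdots=g_n=0$, in which each equation has
few unknowns. The number of complex solutions typically grows exponentially with
$n$, which limits homotopy methods \cite{ABSW}. The real solutions of interest
are usually few. Newton's method finds them one at a time, needs starting
guesses, and cannot tell when the list is complete.

Nie and Demmel \cite{ND} proposed to minimize $\sum_i g_i^2$ by a sparse sum of
squares (SOS) relaxation with one small moment matrix for each equation. When
the system is solvable, the relaxation has value zero simply because the
objective is SOS. The useful information lies in the optimal moments. In their
experiments with two-point boundary value problems, solutions could be read from
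these moments, and they named large systems from nonlinear differential
equations as an important direction for future work.

Two questions decide whether this method works. The first is \emph{recovery}:
must the optimal moments come from true solutions? The second is \emph{mesh
independence}: can the order of the relaxation and the size of its blocks stay
fixed as the mesh is refined? If so, the semidefinite program (SDP) has linear
size. For Newton's method there is a classical mesh independence principle
\cite{ABPR}, but it is local.

\medskip\noindent{\bf Prior work}\,
Dense moment relaxations recover a finite real variety at some finite order
\cite{LLR}. The convergence theory for sparse relaxations rests on the running
intersection property \cite{Las,WKKM}. On a $d$-dimensional grid of mesh size
$h$, this property forces blocks with on the order of $h^{1-d}$ variables or
more. Nie, Qu, Tang and Zhang \cite{NQTZ} characterize tightness of the sparse
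hierarchy for a fixed problem. Mevissen, Kojima, Nie and Takayama \cite{MKNT}
developed the method numerically for partial differential equations. Fantuzzi
and Fuentes \cite{FF} proved convergence for discretized variational problems as
the order tends to infinity. They assume running intersection and a unique
minimizer, and identify these two assumptions as the main limitations. Korda and
Rios-Zertuche \cite{KR} showed that multivalued functions can cause a gap in the
related occupation measure relaxations.

\medskip\noindent{\bf Contributions}\,
We answer both questions positively after one change to the blocks. The block of
a node consists of the $3^d$ nodes around it, together with the nodes of a coarse
grid, called \emph{anchors}. The spacing of the coarse grid does not shrink with
$h$. The results are as follows.
\begin{itemize}
\item Suppose the differential equation has finitely many real solutions within
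the bounds, each isolated among complex solutions. Then one order works for all
fine meshes. The optimal moments are mixtures of true discrete solutions, and
all of these can be extracted (Theorem~\ref{thm:main}). Nondegeneracy is not
required, so discrete solutions may be singular or may merge as $h\to0$.
\item On each mesh, the order $C(1+J+\kappa)$ suffices. Here $J$ is the number
of solutions, $\kappa$ is a condition number, and $C$ is independent of $h$
(Theorem~\ref{thm:kappa}).
\item For scalar two-point problems with a dissipative nonlinearity, which
include the difference systems solved in \cite[Section~5.1]{ND}, mesh
independence holds with no further hypothesis (Corollary~\ref{cor:ode}).
\item Without anchors, recovery can fail at every order, even for a linear
equation with a unique solution (Example~\ref{ex:annulus}).
\end{itemize}

The idea that finitely many nodal values determine a solution is due to Foias
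and Temam \cite{FT}. Our difficulty is that sparse moments need not come from
any distribution of grid functions. Their covariance matrix is only partially
specified and may have no positive semidefinite completion. The key step is that
the gradient estimate for Poisson's equation still holds for such partial
matrices (Lemma~\ref{lem:grad}). Its proof adapts the semigroup method of Bakry
and \'Emery \cite{BGL}. We combine it with the reweighting of moments by squares,
as used by Barak, Kothari and Steurer \cite{BKS}, and with the classical
Lyapunov--Schmidt reduction. Solutions are then removed one by one, in analogy
with deflation for Newton's method \cite{FBF}.

\medskip\noindent{\bf Outline}\,
Section~2 describes the equations. Section~3 defines the relaxation and proves
the estimates that hold on each mesh. Section~4 proves mesh independence.
Section~5 contains applications, and Section~6 discusses what remains open.

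\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest
absolute value of an entry. Constants $c_d,C_d$ depend only on the dimension.

\subsection{Boundary value problems and their discretization}

Let $\Omega\subset\re^d$ be bounded and open. We assume that every boundary
point lies on the boundary of an open ball of radius $\rho_0>0$ disjoint from
$\Omega$. Convex domains and $C^2$ domains have this property. Let $\delta(x)$
be the distance from $x$ to $\re^d\setminus\Omega$. Consider
\begin{equation}\label{pde}
\Delta u=p(x,\xi(u))\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $u$ has values in $\re^s$ and $\xi(u)=(u,\nabla u)$. If $p$ does not
involve the gradient, we put $\xi(u)=u$. The map $p$ is polynomial in $\xi$ of
degree at most $\nu\ge1$, with real coefficients continuous on $\overline\Omega$.
A \emph{solution} is a Lipschitz function that vanishes outside $\Omega$, is
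$C^1$ in $\Omega$, and satisfies \eqref{pde} in the sense of distributions.
Complex solutions are defined in the same way.

The \emph{nodes} are the $N$ points of $\Omega_h=\Omega\cap h\Z^d$. A \emph{grid
function} is defined on $\Omega_h$ and extended by zero to $h\Z^d$. For
$e\in\{\pm e_1,\dots,\pm e_d\}$ put
\[
D_ew(x)=\frac{w(x+he)-w(x)}{h},\qquad \Delta_h=\frac1h\sum_eD_e .
\]
For grid functions, the gradient in $\xi(w)$ is replaced by the central
differences $\frac12(D_{e_i}-D_{-e_i})w$. We write
$|w|_{1,\infty}=|w|_\infty+\max_e|D_ew|_\infty$. The discrete system is
\begin{equation}\label{sys}
g_x(u):=\Delta_hu(x)-p\big(x,\xi(u)(x)\big)=0,\qquad x\in\Omega_h .
\end{equation}
We treat a bounded case and an unconstrained case together.
\begin{description}
\item[(B)] The map $p$ is arbitrary and $M>0$ is given. A real function $u$ is
\emph{in the box} if all entries of $\xi(u)$ lie in $[-M,M]$, at all nodes or at
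all points of $\Omega$ as appropriate. Let $Z_h$ be the set of solutions of
\eqref{sys} in the box.
\item[(U)] The system is \emph{dissipative}: $\xi(u)=u$, $\nu\ge3$ is odd, and
for some $c_0>0$ the form $u\cdot p^{\rm top}(x,u)-c_0|u|^{\nu+1}$ is SOS in $u$
for every $x$. Here $p^{\rm top}$ is the part of degree $\nu$. Let $Z_h$ be the
set of all real solutions of \eqref{sys}.
\end{description}
In case (U), $\sum_xu(x)\cdot g_x(u)<0$ on a large sphere, so
$Z_h\neq\emptyset$ by Brouwer's theorem. The \emph{data} are $\Omega,s,\nu$, a
bound for the coefficients of $p$, and $M$ or $c_0$.

\subsection{The discrete heat semigroup}

For a lattice function $w$ and any symmetric bilinear form on its values,
\begin{equation}\label{carre}
\Delta_h\ip ww=\sum_e\ip{D_ew}{D_ew}+2\ip w{\Delta_hw}.
\end{equation}
The operator $P_t=\exp(t\Delta_h)$ on bounded functions $\phi:h\Z^d\to\re$ is
convolution with a probability measure. By \eqref{carre} and Jensen's
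inequality,
\[
P_t\phi^2-(P_t\phi)^2=\int_0^tP_\tau\sum_e(D_eP_{t-\tau}\phi)^2\,d\tau
\ge t\sum_e(D_eP_t\phi)^2 .
\]
This gives the standard estimate
\begin{equation}\label{heat}
|D_eP_t\phi|_\infty\le t^{-1/2}|\phi|_\infty .
\end{equation}

\section{The anchored sparse relaxation}

Let $0<h\le\eps$. The number $\eps$ depends only on the data and is fixed in
Subsection~\ref{sec:var}. The set of \emph{anchors} is
\[
A=\big\{x\in\lceil\eps/h\rceil\,h\Z^d:\ \delta(x)\ge\eps\big\}.
\]
Let $a=a(u)=(a_1,\dots,a_K)$ list the $K=s|A|$ unknowns at the anchors. Then
$K=O(\eps^{-d})$, uniformly in $h$. Let
$Q_x=\{y\in h\Z^d:|y-x|_\infty\le h\}$. The \emph{block} of a node $x$ is
\[
I_x=(Q_x\cap\Omega_h)\cup A .
\]
Write $\re[I_x]_r$ for the polynomials of degree at most $r$ in the unknowns at
the nodes of $I_x$. The relaxation of order $r\ge\nu$ is the following SDP for a
linear functional $L$ on $\sum_x\re[I_x]_{2r}$:
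\begin{equation}\label{sdp}
\begin{aligned}
\min\quad& L\Big(\sum_{x\in\Omega_h}|g_x|^2\Big)\\
\text{s.t.}\quad& L(1)=1,\qquad L(q^2)\ge0\quad(x\in\Omega_h,\ q\in\re[I_x]_r).
\end{aligned}
\end{equation}
In case (U) this is the moment form of the relaxation in
\cite[Section~3.4]{ND}, with larger blocks and order. In case (B) we add the
constraints $L((M^2-y^2)q^2)\ge0$ for $q\in\re[I_x]_{r-1}$, where $y$ is an
unknown of $I_x$ or an entry of $\xi(u)(x)$. The feasible set is then compact.

A feasible $L$ with objective value zero is called a \emph{local solution} of
order $r$. Every convex combination of evaluations at points of $Z_h$ is one.

\begin{defn}\label{def:solve}
The relaxation of order $r$ \emph{solves} \eqref{sys} if the following hold.
\begin{enumerate}
\item[(i)] The set $Z_h$ is finite, its points have distinct anchor vectors, and
the optimal value is zero if and only if $Z_h\ne\emptyset$.
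\item[(ii)] For every local solution $L$ there are weights $\gamma_z\ge0$ with
sum one such that $L(q)=\sum_{z\in Z_h}\gamma_zq(z)$ for all $x$ and all
$q\in\re[I_x]_r$.
\item[(iii)] For some $t\le r/2$, the moment matrices of $L$ of orders $t-1$ and
$t$ have rank equal to the number of positive weights. This holds for every
block and for the anchors alone.
\end{enumerate}
\end{defn}

Condition (iii) is the flat extension condition. The procedure of \cite{HL},
applied to the anchors, returns the vectors $a(z)$ with $\gamma_z>0$. If
$\ell_z\in\re[a]_t$ is one at $a(z)$ and zero at the other vectors returned, then
\[
z(x)=L\big(\ell_z\,u(x)\big)\big/L(\ell_z)\qquad(x\in\Omega_h).
\]
So no matching between blocks is needed. A point in the relative interior of the
optimal set has all weights positive, and therefore yields all of $Z_h$.

We use two facts about a local solution $L$ throughout. First, put
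$\|q\|=L(|q|^2)^{1/2}$ for a polynomial, or a vector of polynomials, in
$\re[I_x]_r$. The Cauchy--Schwarz inequality holds within each block. We call
$q$ \emph{null} if $\|q\|=0$. The entries of $g_x$ are null.

Second, let $\sigma\in\re[a]$ be SOS of degree at most $2t$, with $L(\sigma)>0$
and $r\ge2t+\nu$. Then the \emph{reweighting}
\[
L_\sigma(q)=L(\sigma q)/L(\sigma)
\]
is a local solution of order $r-t$. Indeed, it is feasible because the anchors
belong to every block, and $L(g_x\cdot\sigma g_x)=0$ by Cauchy--Schwarz. When
the order allows, $L(\sigma\sigma')>0$ implies $L(\sigma)>0$ and
$L_{\sigma\sigma'}=(L_\sigma)_{\sigma'}$.

\subsection{Complexity comparison}

Problem \eqref{sdp} has $O(N)$ linear matrix inequalities, each of size at most
$\binom{3^ds+K+r}{r}$. For fixed $r$ its total size is $O(N)$. The dense
relaxation has a matrix of size $\binom{sN+r}{r}$. Blocks that cover the
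stencils and have the running intersection property form a tree decomposition
of the grid graph. One of them therefore has at least $cN^{1-1/d}$ nodes, and
its moment matrix has size at least $c'N^{r(1-1/d)}$.

\subsection{A gradient estimate for partial Gram matrices}

Let $v$ be a grid function with values in a real vector space that carries a
symmetric bilinear form. Assume only that, for each node $x$, the form is
positive semidefinite on the span of $\{v(y):y\in Q_x\}$. Write
$\|w\|^2=\ip ww$ on these spans, and put
\[
V=\max_x\|v(x)\|,\quad V_A=\max_{x\in A}\|v(x)\|,\quad
G=\max_{x\in h\Z^d,\,e}\|D_ev(x)\|,\quad F=\max_{x\in\Omega_h}\|\Delta_hv(x)\|.
\]
Ordinary grid functions are one example. Our main example is $v=u-U$, where $u$
is the vector of unknowns and $U$ is a grid function with values in $\re[a]^s$.
The form is then $\ip q{q'}=L(q\cdot q')$, with $L$ extended linearly to all
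polynomials in any way.

\begin{lem}\label{lem:grad}
Let $\rho\le\rho_0$, $h\le c_d\rho$, and $H=V/\rho+\rho F$. Then
\[
\|v(x)\|\le C_dH\,(\delta(x)+h)\quad\text{for all }x,\qquad G\le C_dH .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the whole lattice.} Let $w$ be finitely supported, and let the form
be positive semidefinite on the span of $w(Q_x)$ for every $x\in h\Z^d$. Define
$V_w,G_w,F_w$ as above, with maxima over the whole lattice. We claim that
\begin{equation}\label{landau}
G_w^2\le C_dV_wF_w .
\end{equation}
Put $f=\Delta_hw$, $\Gamma=\sum_e\|D_ew\|^2$ and $X_e=\ip{D_ew}f$. Then
$|X_e|\le G_wF_w$. Each $D_{e'}D_ew(x)$ involves three consecutive points or the
four corners of a lattice square. These lie in one set $Q_y$, so its square is
nonnegative. Hence \eqref{carre} gives
$\Delta_h\Gamma\ge2\sum_e\ip{D_ew}{D_ef}$. Since $D_ew(x)=-D_{-e}w(x+he)$,
\[
\ip{D_ew}{D_ef}=-D_eX_{-e}-h^{-1}(X_e+X_{-e}).
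\]
Also $h^{-1}\sum_eX_e=\|f\|^2$. Therefore
\[
\Delta_h\Gamma\ge-2\sum_eD_eX_{-e}-4\|f\|^2 .
\]
By \eqref{heat},
\[
\Gamma=P_t\Gamma-\int_0^tP_\tau\Delta_h\Gamma\,d\tau
\le P_t\Gamma+8d\sqrt t\,G_wF_w+4tF_w^2 .
\]
Average over $t\in[0,T]$. Since $\Gamma=\Delta_h\|w\|^2-2\ip wf$, the average of
$P_t\Gamma$ is at most $V_w^2/T+2V_wF_w$. Thus
\[
G_w^2\le V_w^2/T+2V_wF_w+8d\sqrt T\,G_wF_w+4TF_w^2 .
\]
The choice $T=V_w/F_w$ gives \eqref{landau}. If $V_w$ or $F_w$ vanishes, let $T$
tend to $0$ or $\infty$ instead.

\emph{Step 2: the boundary.} The triangle inequality on $Q_y$ gives
$\Delta_h\|v\|(y)\ge-F$ at every node $y$. The first assertion is trivial unless
$x$ is a node with $\delta(x)<\rho$. In that case take an exterior ball of radius
$\rho$ and center $o$ that touches $\partial\Omega$ at a point nearest to $x$.
Let $S=\{y\in\Omega_h:|y-o|<2\rho\}$ and
\[
\beta(y)=1-(\rho/|y-o|)^d+2dh/\rho .
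\]
We have $\Delta|y|^{-d}=2d|y|^{-d-2}$. So for small $h/\rho$,
$\Delta_h\beta\le-2^{-d-2}\rho^{-2}$ on $S$. At a lattice neighbor $y\notin S$ of
$S$, either $v(y)=0$ and $\beta(y)\ge0$, or $\beta(y)\ge\frac12$. The discrete
maximum principle gives $\|v\|\le2^{d+2}\rho H\beta$ on $S$. Finally, $x\in S$
and $\beta(x)\le d(\delta(x)+2h)/\rho$.

\emph{Step 3: localization.} Let $G$ be attained at $x$, and put
$\ell=\min(\delta(x),\rho)$. We may assume $c_d<1/(8d)$. If $\ell\le8dh$, then
$\delta(x)\le8dh$ and Step~2 gives $G\le C_dH$.

Otherwise choose a smooth cutoff $0\le\chi\le1$ that equals one on $B(x,\ell/4)$
and is supported in $B(x,\ell/2)$, with $|\nabla^j\chi|\le C_d\ell^{-j}$ for
$j=1,2$. Every $Q_y$ that meets its support is centered at a node, so Step~1
applies to $w=\chi v$. On $B(x,\ell)$ we have $\|v\|\le C_dH\ell$, by Step~2 or
by $V\le H\rho$. From
\[
\Delta_h(\chi v)=\chi\Delta_hv+v\Delta_h\chi+\sum_eD_e\chi\,D_ev
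\]
we get $F_w\le F+C_d(H+G)/\ell$. Since $\ell F\le H$, inequality \eqref{landau}
gives $G^2\le G_w^2\le C_dH(H+G)$. Hence $G\le C_dH$.
\end{proof}

\begin{cor}\label{cor:anchor}
Let $\Lambda\ge1$ and $h\le\eps\le c_d\min(\rho_0,1/\Lambda)$. If
$F\le\Lambda(V+G)+E$ with $E\ge0$, then $V+G\le C(V_A+E)$. The constant depends
only on $d,\rho_0,\Lambda$.
\end{cor}

\begin{proof}
Take $\rho=\min\{\rho_0,\,1/(2(1+C_d)\Lambda)\}$. Then $V+G\le(1+C_d)H$, so
$H\le V/\rho+H/2+E$. Every node is joined to a point $y$ of the coarse lattice by
a lattice path of length at most $d\eps$. Either $y\in A$ or $\delta(y)<\eps$.
Lemma~\ref{lem:grad} gives $V\le V_A+C_d'\eps H$. If $4C_d'\eps\le\rho$, it
follows that $H\le4V_A/\rho+4E$.
\end{proof}

\subsection{Variance analysis}\label{sec:var}

We now control the nonlinear terms. In case (U) a maximum principle replaces the
bounds. Let $v=u-U$, where $U$ has values in $\re[a]^s$. The polynomial
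$|y|^{2m}-|v|^{2m}-2m|v|^{2m-2}v\cdot(y-v)$ is SOS in $(y,v)$, since it equals
\[
m|v|^{2m-2}|y-v|^2+(|y|^2-|v|^2)^2\sum_{j=0}^{m-2}(j+1)|v|^{2j}|y|^{2(m-2-j)} .
\]
Substitute $y=v(x+he)$ and sum over $e$. For a local solution of high enough
order, at a node $x$ where $L(|v(x)|^{2m})$ is largest, we obtain
\begin{equation}\label{maxp}
L\Big(|v|^{2m-2}\,v\cdot\big[p(x,U+v)-\Delta_hU\big]\Big)\le0 .
\end{equation}
At any node, the numbers $n_j=L(|v|^{2j})^{1/2}$ satisfy
$n_j^2\le n_{j-1}n_{j+1}$ and $\|v^\alpha\|\le n_{|\alpha|}$. Hence, for
$i\le j<l$ and $\eta>0$,
\begin{equation}\label{interp}
n_j\le n_i+n_l,\qquad n_j\le\eta\,n_l+C_{\eta,l}\,n_i .
\end{equation}

\begin{lem}\label{lem:mom}
For every $m$ there is $C_m$, depending only on $m$ and the data, with the
following property. If the order of a local solution $L$ is large in terms of $m$
and $\nu$, then $|L(q)|\le C_m$ for every monomial $q$ of degree at most $m$ in
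$\xi(u)(x)$ and $a$.
\end{lem}

\begin{proof}
Case (B) is immediate. In case (U), repeated use of Cauchy--Schwarz reduces the
claim to bounding $\max_xL(|u(x)|^{2m})$ for every $m$. Use \eqref{maxp} with
$U=0$, and put $l=m+(\nu-1)/2$. The top degree part contributes at least
$c_0n_l^2$. Every other monomial is a product of two monomials of degrees at most
$l-1$ and $l$. By \eqref{interp},
$c_0n_l^2\le C(\eta n_l+C_\eta)(n_l+1)$. For small $\eta$ this bounds $n_l$, and
therefore $n_m$.
\end{proof}

In case (U) we now choose $M$, depending only on the data, so that
$L(u_i(x)^2)\le M^2$ for all local solutions of high enough order. The box is
then defined as in case (B), and it contains $Z_h$. In both cases choose $M_1$,
depending only on the data, so that $M_1-1$ bounds $M$, the entries of $p$ on the
box, and the entries of $L(p(x,\xi(u)(x)))$ for such $L$.

For $v=u-U$ and a node $x$, call the entries of $\xi(v)(x)$ the
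\emph{$v$-factors}. Call the entries of $\xi(U)(x)$ and $\Delta_hU(x)$ the
\emph{$U$-factors}.

\begin{lem}\label{lem:nonlin}
Let the order of a local solution $L$ be large in terms of $\nu$ and $\deg U$.
Suppose that $E\ge0$ and that at every node
\begin{equation}\label{tame}
\|\omega q\|\le M_1\|q\|+E
\end{equation}
for every $U$-factor $\omega$ and every product $q$ of at most $3\nu$ factors.
Then every product of at most $\nu$ factors that contains a $v$-factor has norm
at most $C(V+G+E)$. The constant depends only on the data.
\end{lem}

\begin{proof}
By \eqref{tame} it suffices to treat products of $v$-factors. A single $v$-factor
has norm at most $V+G$. In case (B) each $v$-factor $\zeta=\xi_j(u)-\xi_j(U)$
satisfies $\|\zeta q\|\le(M+M_1)\|q\|+E$, and the claim follows.

In case (U) use \eqref{maxp} with $m=\nu$, and put $l=(3\nu-1)/2$. The term
$|v|^{2\nu-2}v\cdot p^{\rm top}(x,v)$ contributes at least $c_0n_l^2$. Every
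other term has between $2$ and $2l-1$ $v$-factors. Split it into two products.
The first takes all the $U$-factors and between $1$ and $l-1$ of the $v$-factors,
and the second takes between $1$ and $l$ of them. Then \eqref{tame} and
\eqref{interp} give
\[
c_0n_l^2\le C(\eta n_l+C_\eta n_1+E)(n_l+n_1).
\]
So $n_\nu\le n_1+n_l\le C(V+E)$ at the node where $n_\nu$ is largest. By
\eqref{interp}, $n_j\le C(V+E)$ for $1\le j\le\nu$ at every node.
\end{proof}

Expanding $p$ around $\xi(U)$, we find $\Lambda\ge1$, depending only on the
data, such that \eqref{tame} implies
\begin{equation}\label{lip}
\|p(x,\xi(u))-p(x,\xi(U))\|\le\Lambda(V+G+E)\quad\text{at every node}.
\end{equation}
Enlarge $\Lambda$ so that $|p_\xi(x,\xi^0)\,\xi(v)(x)|\le\Lambda(V+G)$ for every
ordinary grid function $v$ and every $|\xi^0|_\infty\le M$. None of these
constants depends on $A$. \emph{We now fix $\eps$} as in
Corollary~\ref{cor:anchor} for this $\Lambda$, and small enough that
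$A\neq\emptyset$ for all $h\le\eps$. We also fix an order $k>\nu$ that suffices
for the choice of $M,M_1$ and for Lemma~\ref{lem:nonlin} with $\deg U=0$. In the
rest of this section, $C$ depends only on the data.

The \emph{mean} of $L$ is the grid function $\bar u(x)=L(u(x))$. Its \emph{anchor
variance} is $\Var(L)=L(|a-L(a)|^2)$.

\begin{prop}\label{prop:var}
For every local solution $L$ of order at least $k$, the mean lies in the box and
\[
\max_x\|u(x)-\bar u(x)\|^2+|g(\bar u)|_\infty\le C\Var(L).
\]
In particular, distinct points of $Z_h$ have distinct anchor vectors.
\end{prop}

\begin{proof}
The mean lies in the box because $L(\xi_j)^2\le L(\xi_j^2)\le M^2$. We have
$\Delta_h\bar u=L(p(x,\xi(u)))$, so \eqref{tame} holds for $U=\bar u$ with $E=0$.
For $v=u-\bar u$,
\[
\Delta_hv(x)=g_x(u)+p(x,\xi(u))-L\big(p(x,\xi(u))\big).
\]
The first term is null, and the mean of a polynomial is its best constant
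approximation. So \eqref{lip} gives $F\le\Lambda(V+G)$. By
Corollary~\ref{cor:anchor}, $(V+G)^2\le CV_A^2\le C\Var(L)$.

Next, $g_x(\bar u)=L\big(p(x,\xi(u))-p(x,\xi(\bar u))\big)$. Expand in powers of
$\xi(v)$. The linear terms have mean zero. Each remaining monomial is a product
of two monomials covered by Lemma~\ref{lem:nonlin}. Hence
$|g_x(\bar u)|\le C(V+G)^2$.

For the last claim, apply the inequality to the average of two evaluations.
\end{proof}

Reweighting can make the anchor variance small.

\begin{lem}\label{lem:conc}
Let $L$ be a local solution of order at least $2Kt+k$, where $t\ge1$. There is
$q\in\re[a]$ of degree at most $Kt$ with $L(q^2)>0$ and
$\Var(L_{q^2})\le9KM^2/t^2$.
\end{lem}

\begin{proof}
Let $T_j=T_{-j}$ be the Chebyshev polynomials. Put $c_j=\max(t-|j|,0)$ and define
the real polynomials
\[
q_\theta(y)=\sum_{j\in\Z}c_jT_j(y)e^{\mathrm ij\theta}.
\]
Let $S_0(y)$ and $S_1(y)$ be the averages of $q_\theta^2$ and
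$(y-\cos\theta)^2q_\theta^2$ over $\theta\in[0,2\pi]$. The $j$th Fourier
coefficient of $(y-\cos\theta)q_\theta$ is
\[
\tfrac12\big[(c_j-c_{j+1})T_{j+1}(y)+(c_j-c_{j-1})T_{j-1}(y)\big].
\]
So $S_1\le2t+1$ on $[-1,1]$. Moreover
\[
S_0(\cos\phi)=\tfrac12\sum_jc_j^2(1+\cos2j\phi)\ge\tfrac12\sum_jc_j^2\ge t^3/3,
\]
because $\sum_jc_j^2\cos j\phi$ is a positive multiple of the convolution of the
Fej\'er kernel with itself. By the Markov--Luk\'acs theorem,
$9t^{-2}S_0-S_1=\sigma_0+(1-y^2)\sigma_1$, where $\sigma_0,\sigma_1$ are SOS and
both terms have degree at most $2t$.

For every SOS $\sigma\in\re[a]$ of degree at most $2Kt$ we have
$L(\sigma(M^2-a_i^2))\ge0$. To see this, use $L_{\sigma+\eta}(a_i^2)\le M^2$ and
let $\eta\downarrow0$. Put $q=\prod_iq_{\theta_i}(a_i/M)$. It follows that
\[
L\Big(q^2\sum_i(a_i-M\cos\theta_i)^2\Big)-9KM^2t^{-2}L(q^2)
\]
has nonpositive average over $(\theta_1,\dots,\theta_K)$. The average of $L(q^2)$
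is positive, because $S_0-t^2$ is SOS. So the displayed quantity is nonpositive
for some choice with $L(q^2)>0$.
\end{proof}

In particular, with no assumption on the solutions, any local solution of large
order $r$ yields a grid function in the box whose residual is at most $C/r^2$.

\subsection{Extraction of solutions}

Call a local solution \emph{$m$-finite} if, for each $i$, some monic polynomial
in $a_i$ of degree at most $m$ is null.

\begin{lem}\label{lem:atoms}
Let $m\ge1$ and $r\ge2Km+k$. If every local solution of order $r$ is $m$-finite,
then the relaxation of order $r$ solves \eqref{sys}.
\end{lem}

\begin{proof}
Let $L$ be a local solution, and let $\pi_i(a_i)$ be a monic null polynomial of
least degree. Its roots are real and simple. Otherwise
$\pi_i=((a_i-\alpha)^2+\beta^2)\pi$ with real $\alpha,\beta$, and
\[
0=L(\pi_i\pi)=\|(a_i-\alpha)\pi\|^2+\beta^2\|\pi\|^2
\]
would give a monic null polynomial of smaller degree.

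Let $Y\subset\re^K$ be the product of the root sets, and let $\ell_y$ $(y\in Y)$
be its tensor product Lagrange polynomials. They have degree at most $K(m-1)$ and
sum to one. Each $(a_i-y_i)\ell_y$ is a multiple of $\pi_i$, and is null by
Cauchy--Schwarz. Since $\ell_y-1$ vanishes at $y$, we get
$L(\ell_y)=L(\ell_y^2)\ge0$.

If this number is zero, then $L(\ell_yq)=0$ for all $q\in\re[I_x]_r$. If it is
positive, then $L_{\ell_y^2}$ has anchor variance zero. By
Proposition~\ref{prop:var}, its mean $z$ lies in $Z_h$, has $a(z)=y$, and makes
every $(u(x')-z(x'))\ell_y$ null. Hence $L(\ell_yq)=q(z)L(\ell_y)$ for all
$q\in\re[I_x]_r$. Summing over $y$ proves (ii). The $\ell_y$ interpolate at the
atoms, so (iii) holds with $t=Km$.

Applying this to averages of finitely many evaluations shows that
$|Z_h|\le m^K$. If $Z_h=\emptyset$, then we are in case (B) and there is no local
solution. The optimal value is then positive by compactness. This proves (i).
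\end{proof}

\subsection{An order bound in terms of conditioning}

Let $\kappa\in[0,\infty]$ be the least constant such that
\[
\inf_{z\in Z_h}|w-z|_\infty\le\kappa\,|g(w)|_\infty
\quad\text{for all grid functions $w$ in the box}.
\]
If $Z_h$ is empty, the left side is read as $1$.

\begin{thm}\label{thm:kappa}
There is $C$, depending only on the data, such that the following holds for every
$h\le\eps$. If $J=|Z_h|$ and $\kappa$ are finite, then the relaxation of every
order $r\ge C(1+J+\kappa)$ solves \eqref{sys}.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:var} there is $\tau$ with $1\le\tau\le C(1+\kappa)$ such
that
\begin{equation}\label{errb}
\operatorname{dist}\big(L(a),a(Z_h)\big)\le\tau\Var(L)
\end{equation}
for all local solutions of order at least $k$. If $J=0$, the left side is read as
$1$, and Lemma~\ref{lem:conc} shows that there is no local solution of order $r$.
So let $J\ge1$. Applying \eqref{errb} to the average of two solutions whose
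anchor vectors are closest shows that the points of $a(Z_h)$ are at least
$2/\tau$ apart.

Fix $z\in Z_h$, and put $b=a-a(z)$ and $\beta_z=|b|^2$. We claim that
$|L(b)|\le\tau L(\beta_z)$. If $L(\beta_z)\ge\tau^{-2}$, this follows from
$|L(b)|^2\le L(\beta_z)$. Otherwise $|L(b)|<1/\tau$, so $a(z)$ is the point of
$a(Z_h)$ nearest to $L(a)$, and \eqref{errb} gives the claim.

Apply the claim after reweighting by $(1\pm K\tau b_i)^2+\eta$, and let
$\eta\downarrow0$. For order at least $k+2$ this gives
$L\big((\tau\beta_z\mp b_i)(1\pm K\tau b_i)^2\big)\ge0$. Summing over both signs
and over $i$ yields
\begin{equation}\label{repel}
L(\beta_z)\le K\tau^2L(\beta_z^2).
\end{equation}

Now let $L$ have order $r$, put $\Pi=\prod_{z\in Z_h}\beta_z$, and suppose that
$L(\Pi)>0$. Apply Lemma~\ref{lem:conc} to $L_\Pi$ with
$t=\lceil6KM\tau\rceil$. We get $L'=L_{\Pi q^2}$ with
$\Var(L')\le1/(4K\tau^2)$. By \eqref{errb}, some $z$ satisfies
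\[
L'(\beta_z)\le\Var(L')+\tau^2\Var(L')^2<1/(K\tau^2).
\]
This contradicts \eqref{repel} for the reweighting of $L$ by $q^2\Pi/\beta_z$.
Hence $L(\Pi)=0$. So $\prod_z(a_i-a_i(z))$ is null for each $i$, and $L$ is
$J$-finite. All degrees used are at most $C(1+J+\kappa)$, and
Lemma~\ref{lem:atoms} completes the proof.
\end{proof}

\section{Mesh independence}

The number $\kappa$ can be infinite, or unbounded as $h\to0$. The main theorem
avoids it, and its hypothesis concerns only the differential equation.

\begin{ass}\label{ass}
Problem \eqref{pde} has finitely many real solutions in the box. Each is isolated
among the complex solutions in the norm $\sup_\Omega(|u|+|\nabla u|)$.
\end{ass}

A solution whose linearized problem has trivial kernel is isolated in this
sense, by the Fredholm alternative and the inverse function theorem. Degenerate
solutions of finite multiplicity are also allowed.

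\begin{thm}\label{thm:main}
In case {\rm(B)} or {\rm(U)}, suppose Assumption~\ref{ass} holds. Then there are
$r_0$ and $h_0>0$ such that, for all $h\le h_0$ and all $r\ge r_0$, the
relaxation of order $r$ solves \eqref{sys}. In particular, one SDP of size $O(N)$
yields all of $Z_h$ or certifies that $Z_h$ is empty.
\end{thm}

In this section $h$ tends to zero along a sequence on which $K$ is constant.
Constants may depend on the problem and on the sequence, but not on $h$, on the
node, or on the local solution.

\subsection{Reduction to the anchors}

\begin{lem}\label{lem:comp}
Let $w_h$ be real or complex grid functions such that $\Delta_hw_h$ is uniformly
bounded on $\Omega_h$. Then a subsequence converges uniformly to a Lipschitz
function that vanishes outside $\Omega$, and its first differences converge
locally uniformly in $\Omega$. If $|g(w_h)|_\infty\to0$, the limit solves
\eqref{pde}.
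\end{lem}

\begin{proof}
The maximum principle bounds $w_h$. Lemma~\ref{lem:grad} then bounds its
differences and gives decay at the boundary. For $\chi\in C_c^\infty(\Omega)$,
the function $w=\chi w_h$ has $\Delta_hw$ bounded on the whole lattice. By
\eqref{heat},
\[
|D_ew-D_eP_tw|_\infty\le C\sqrt t,\qquad|D_{e'}D_eP_tw|_\infty\le C/\sqrt t .
\]
So the first differences are locally equicontinuous. Apply the Arzel\`a--Ascoli
theorem and pass to the limit against test functions.
\end{proof}

Now let $u^0=u_h^0$ be grid functions in the box with $|g(u^0)|_\infty\to0$.
Suppose they converge, as in Lemma~\ref{lem:comp}, to a solution $u^*$ that is
isolated among complex solutions. Let $\mathcal L=g'(u^0)$ be the Jacobian, and
put $b=a-a(u^0)$.

A family of polynomials in $\xi(u)(x)$ and $b$ is \emph{moderate} if its degrees
and coefficients are bounded independently of $h$ and $x$.

\begin{lem}\label{lem:red}
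Along a subsequence there exist the following real objects, for $1\le i,j\le K$:
\begin{itemize}
\item grid functions $\psi_i$ with $|\psi_i|_\infty=1$, and linear functionals
$\lambda_i$ on grid functions with $\ell^1$ norm one, such that
$\lambda_i(\psi_j)=\delta_{ij}$ and $\lambda_i(\mathcal Lw)=0$ whenever $a(w)=0$;
\item monic polynomials $\pi_i(b_i)$ of a fixed degree $m\ge1$ with
$\pi_i\to b_i^m$;
\item moderate $\Phi_i,c_{ij}\in\re[b]$ with $\Phi_i(0)\to0$;
\item a grid function $U$ with values in $\re[b]^s$, such that $\xi(U)$ and
$\Delta_hU$ are moderate. Their constant terms differ from $\xi(u^0)$ and
$p(x,\xi(u^0))$ by $o(1)$, uniformly over the nodes.
\end{itemize}
They satisfy $a(U)=a(u^0)+b$ and
\begin{equation}\label{model}
g_x(U)\equiv\sum_i\Phi_i\psi_i(x),\qquad \pi_i\equiv\sum_jc_{ij}\Phi_j .
\end{equation}
Here $\equiv$ means equality up to $\sum_jq_j\pi_j^2$ with moderate $q_j$.
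\end{lem}

\begin{proof}
\emph{Step 1: Lyapunov--Schmidt reduction.} Corollary~\ref{cor:anchor} gives
\[
|w|_{1,\infty}\le C\big(|\mathcal Lw|_\infty+|a(w)|\big).
\]
So $\{\mathcal Lw:a(w)=0\}$ has codimension $K$. An Auerbach basis of the
quotient by this subspace, for the norm $|\cdot|_\infty$, gives $\psi_i$ and
$\lambda_i$. The anchors are at least $\eps$ from each other and from
$\partial\Omega$. Smooth bumps therefore give a linear right inverse of
$w\mapsto a(w)$ with $|w|_{1,\infty}+|\mathcal Lw|_\infty\le C|a(w)|$. It follows
that
\[
(w,\phi)\longmapsto\Big(\mathcal Lw-\sum_i\phi_i\psi_i,\ a(w)\Big)
\]
has a uniformly bounded inverse, with $w$ measured by $|\cdot|_{1,\infty}$.

At each node, $g(u^0+w)-g(u^0)-\mathcal Lw$ is a polynomial in $\xi(w)$ with
bounded coefficients and no terms of degree below two. For small $h$, the
contraction principle gives holomorphic maps $\tilde U,\tilde\Phi$ on a fixed
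complex polydisc around $b=0$, real for real $b$, such that
\begin{gather*}
g(\tilde U(b))=\sum_i\tilde\Phi_i(b)\psi_i,\qquad a(\tilde U(b))=a(u^0)+b,\\
|\tilde U(b)-u^0|_{1,\infty}+|\tilde\Phi(b)|\le C\big(|b|+|g(u^0)|_\infty\big).
\end{gather*}
The first equation also bounds $\Delta_h\tilde U$.

By Montel's theorem, $\tilde\Phi\to\Phi^*$ along a subsequence, and
$\Phi^*(0)=0$. Suppose $\Phi^*(b)=0$. By Lemma~\ref{lem:comp}, a subsequence of
$\tilde U(b)$ converges to a complex solution within $C|b|$ of $u^*$. If $b$ is
small, this solution is $u^*$. Then $|\tilde U(b)-u^0|_\infty\to0$, which forces
$b=0$. So $0$ is an isolated zero of $\Phi^*$. By R\"uckert's Nullstellensatz,
there are $\mu\ge1$ and convergent power series $c^*_{ij}$ with
\[
b_i^\mu=\sum_jc^*_{ij}\Phi^*_j .
\]
Taking real parts of coefficients, we may assume the $c_{ij}^*$ are real.

\emph{Step 2: division.} Let $\mathcal B$ be the Banach algebra of real power
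series in $b$ with norm $\sum_\alpha|f_\alpha|\eta^{|\alpha|}$. Choose $\eta$ so
small that all the functions above are bounded in $\mathcal B$ and
$\tilde\Phi\to\Phi^*$ in $\mathcal B$. Sorting monomials gives bounded linear
maps $q_i,R$ with
\[
f=\sum_iq_i(f)\,b_i^\mu+R(f),
\]
where all exponents in $R(f)$ are below $\mu$. If $\phi_i\to b_i^\mu$ in
$\mathcal B$, the operator $f\mapsto\sum_iq_i(f)\phi_i+R(f)$ tends to the
identity. Composing with its inverse gives a division by $\phi_1,\dots,\phi_K$,
whose quotient and remainder maps converge in norm to $q_i$ and $R$.

Take $\phi_i=\sum_jc_{ij}^*\tilde\Phi_j$. Let $\mathbf m$ be the vector of the
$m=\mu^K$ monomials with all exponents below $\mu$. Division gives
$(b_iI-T_i)\mathbf m=B_i\tilde\Phi$. Here $B_i$ has bounded entries in
$\mathcal B$, and the real matrix $T_i$ tends to a nilpotent matrix. Put
$\pi_i=\det(b_iI-T_i)$, so that $\pi_i\to b_i^m$. Multiply by the adjugate and
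take the row of the monomial $1$. This gives
$\pi_i=\sum_j\tilde c_{ij}\tilde\Phi_j$, with $\tilde c_{ij}$ bounded in
$\mathcal B$.

\emph{Step 3: passing to polynomials.} Since $\pi_i^2\to b_i^{2m}$, we may also
divide by $\pi_1^2,\dots,\pi_K^2$. Let $U,\Phi,c$ be the remainders of
$\tilde U,\tilde\Phi,\tilde c$. The remainder map is linear and uniformly
bounded. It changes the constant term of a bounded family by $o(1)$, because
$\pi_i(0)\to0$. This proves the assertions on moderateness and constant terms.

The differences between the two sides in \eqref{model}, and $a(U)-a(u^0)-b$, are
moderate polynomials in the ideal of $\mathcal B$ generated by the $\pi_j^2$. The
roots of the $\pi_j$ tend to zero. By uniqueness in tensor product Hermite
interpolation, a polynomial in this ideal with all exponents below $2m$ is zero.
So $a(U)=a(u^0)+b$, and ordinary polynomial division of the other differences by
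the monic $\pi_j^2$ leaves no remainder. The quotients are moderate.
\end{proof}

\subsection{Deflation}

With the objects of Lemma~\ref{lem:red}, put
\[
\Psi=\sum_i\pi_i^2+\sum_i\Phi_i^2\in\re[a].
\]
The next lemma takes the place of \eqref{repel}. It says that a local solution
reweighted by $\Psi$ cannot concentrate near $u^*$.

\begin{lem}\label{lem:defl}
Let $L=L_h$ be local solutions whose orders tend to infinity, with $L(\Psi)>0$.
Then $\liminf_{h\to0}L_\Psi(|b|^2)>0$.
\end{lem}

\begin{proof}
Put $E=L(\Psi)^{1/2}$, and call the $\pi_i$ and $\Phi_i$ \emph{generators}. For a
generator $\phi$ and a moderate $q$, Lemma~\ref{lem:mom} applied to $L_\Psi$
gives
\begin{equation}\label{gen}
\|q\phi\|^2\le E^2L_\Psi(q^2)\le CE^2 .
\end{equation}

\emph{Step 1: multiplication by $b_i$.} For moderate $q$, fixed $\eta>0$ and
small $h$, we claim that
\begin{equation}\label{small}
\|b_iq\|\le\eta\|q\|+C_\eta E .
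\end{equation}
The numbers $n_j=\|b_i^jq\|$ satisfy $n_j^2\le n_{j-1}n_{j+1}$. If
$n_1>\eta n_0$, it follows that $n_j\le\eta^{j-m}n_m$ for $j\le m$. Since
$\pi_i\to b_i^m$, inequality \eqref{gen} gives
$n_m\le CE+o(1)\sum_{j<m}n_j$. Hence $n_m\le CE$ and $n_1\le C_\eta E$.

\emph{Step 2: comparison with $U$.} Let $v=u-U$. It vanishes identically at the
anchors. Each $U$-factor is a moderate polynomial in $b$, and its constant term
has absolute value at most $M_1-1+o(1)$. By \eqref{small} with small $\eta$,
condition \eqref{tame} holds with $CE$ in place of $E$. We have
\[
\Delta_hv(x)=g_x(u)-g_x(U)+p(x,\xi(u))-p(x,\xi(U)).
\]
The first term is null. The second has norm at most $CE$, by \eqref{model} and
\eqref{gen}. So \eqref{lip} gives $F\le\Lambda(V+G)+CE$, and
Corollary~\ref{cor:anchor} yields
\begin{equation}\label{close}
\max_xL\big(|\xi(v)(x)|^2\big)\le C\,L(\Psi).
\end{equation}
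The same argument applies to $L_\Psi$ in place of $L$, since
$L_\Psi(\Psi)\ge L(\Psi)>0$.

\emph{Step 3: a contradiction.} Suppose that $L_\Psi(|b|^2)\to0$ along a
subsequence. Call a moderate $q$ \emph{negligible} if $L_\Psi(q^2)\to0$
uniformly over the nodes. By Lemma~\ref{lem:mom} and
\[
L_\Psi(q^2q'^2)^2\le L_\Psi(q^2)\,L_\Psi(q^2q'^4),
\]
the negligible polynomials form an ideal among the moderate ones. This ideal
contains every moderate polynomial in $b$ whose constant term is $o(1)$. So it
contains the generators and the entries of $\xi(U)-\xi(u^0)$. In particular
$L_\Psi(\Psi)\to0$. By \eqref{close} for $L_\Psi$, the entries of $\xi(v)$ are
negligible too. By \eqref{gen},
\begin{equation}\label{negl}
\|q\phi\|=o(E)\quad\text{for negligible $q$ and every generator $\phi$}.
\end{equation}

Taylor's formula gives
\[
g_x(u)=g_x(U)+\mathcal Lv(x)-B_x\,\xi(v)(x),
\]
where the matrix
\[
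B_x=\int_0^1\big[p_\xi(x,\xi(U)+t\xi(v))-p_\xi(x,\xi(u^0))\big]\,dt
\]
has negligible entries. Apply $\lambda_i$ to this identity of grid functions. The
term $\mathcal Lv$ disappears because $a(v)=0$. By \eqref{model}, $\Phi_i$ is
then a linear combination of entries of $g_x(u)$, of $\sum_jq_j\pi_j^2$ with
moderate $q_j$, and of $B_x\xi(v)(x)$. The coefficients have bounded $\ell^1$
norm.

Multiply by $\Phi_i$. Every resulting term lies in a single block, because
$\Phi_i$ involves only anchors. So we may apply $L$ and estimate term by term.
The terms with $g_x(u)$ vanish. By \eqref{close} and \eqref{negl}, the others
are bounded by quantities of the form
\[
\|\Phi_i\|\,\|(q_j\pi_j)\pi_j\|=o(E^2)\qquad\text{or}\qquad
\|\Phi_iB_x\|\,\|\xi(v)(x)\|=o(E^2).
\]
Hence $\|\Phi_i\|=o(E)$. By \eqref{model}, $\pi_i-\sum_jc_{ij}(0)\Phi_j$ is a sum
of generators with negligible multipliers. So $\|\pi_i\|=o(E)$ as well. Adding
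the squares gives $E^2=o(E^2)$, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Recall that $K$ is bounded in $h$. By Lemma~\ref{lem:atoms}, it suffices to find
$n$ such that, for $h\le\min(\eps,1/n)$, every local solution of order at least
$n$ is $n$-finite. Suppose there is no such $n$. Then there are $h_n\to0$ and
local solutions $L=L_n$ of order at least $n$ that are not $n$-finite. We may
assume that $K$ is constant. We construct arbitrarily many distinct solutions of
\eqref{pde} in the box, passing to a subsequence at each step.

Suppose we have distinct solutions $u^{*,1},\dots,u^{*,j}$, where $j\ge0$,
together with approximations $u^{0,l}$ and polynomials $\Psi_l$ as above. Put
$\Pi=\Psi_1\cdots\Psi_j$. For each $i$, one of the squares in $\Pi$ is the square
of a monic polynomial in $a_i$ of bounded degree. Since $L$ is not $n$-finite,
$L(\Pi)>0$ for large $n$.

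Apply Lemma~\ref{lem:conc} to $L_\Pi$ with $t=\lfloor\sqrt n\rfloor$. We get
$L'=L_{\Pi q^2}$ with $\Var(L')\to0$. By Proposition~\ref{prop:var}, its mean
$u^{0,j+1}$ lies in the box and has residual tending to zero. By
Lemma~\ref{lem:comp}, a subsequence converges to a solution $u^{*,j+1}$ in the
box.

For $l\le j$, apply Lemma~\ref{lem:defl} to the reweighting of $L$ by
$q^2\Pi/\Psi_l$. It shows that
\[
L'\big(|a-a(u^{0,l})|^2\big)=\Var(L')+|a(u^{0,j+1})-a(u^{0,l})|^2
\]
stays away from zero. The convergence is uniform, so $u^{*,j+1}\ne u^{*,l}$. By
Assumption~\ref{ass}, Lemma~\ref{lem:red} applies to $u^{0,j+1}$ and provides
$\Psi_{j+1}$. The construction therefore never stops, which contradicts the
finiteness in Assumption~\ref{ass}. \qed

\section{Applications}

\subsection{Two-point boundary value problems}

\begin{cor}\label{cor:ode}
Consider $u''=p(x,u)$ on $(0,1)$ with $u(0)=u(1)=0$. Let $p$ be a scalar
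polynomial in $u$ of odd degree at least three, with continuous coefficients and
a positive leading coefficient on $[0,1]$. Then the unconstrained relaxation
\eqref{sdp} of some fixed order solves \eqref{sys} for all small $h$.
\end{cor}

\begin{proof}
This is case (U), and we verify Assumption~\ref{ass}. The maximum principle
bounds the real solutions, so the set $\Sigma$ of their initial slopes is
compact. Let $O\supset\Sigma$ be the open set of slopes for which the initial
value problem is solvable on $[0,1]$. The shooting map $u'(0)\mapsto u(1)$
extends holomorphically near each point of $O$, and its zero set in $O$ is
$\Sigma$. It cannot vanish on a whole component of $O$. Such a component would be
bounded, and its endpoints would lie in $\Sigma\subset O$. Hence every point of
$\Sigma$ is an isolated complex zero, and $\Sigma$ is finite.
\end{proof}

Both difference systems in \cite[Section~5.1]{ND} are of this type, after
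subtracting the affine function with the given boundary values. The corollary
also covers $u''=u^3-\lambda u$ for every $\lambda$, including the bifurcation
values.

\subsection{Systems in higher dimension}

Case (B) includes the steady planar Navier--Stokes equations in the form
\[
\Delta\psi=-\omega,\qquad
\mathrm{Re}^{-1}\Delta\omega=\partial_2\psi\,\partial_1\omega-\partial_1\psi\,\partial_2\omega-f,
\qquad\psi=\omega=0\ \text{ on }\partial\Omega .
\]
Under Assumption~\ref{ass}, one SDP of linear size lists all discrete steady
states in the box, at any fixed Reynolds number.

In case (U), suppose that $p=\nabla_uW(x,u)$. The discrete energy
\[
\mathcal E(u)=\frac1{2h^2}\sum_{\{x,y\}\text{ adjacent}}|u(x)-u(y)|^2
+\sum_{x\in\Omega_h}W(x,u(x))
\]
is coercive and has gradient $-g$. Under Assumption~\ref{ass}, minimizing
$L(\mathcal E)$ over local solutions of a fixed order therefore gives the exact
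global minimum and all global minimizers, on every fine mesh. This is a sparse
and mesh independent form of the gradient ideal method of \cite{NDS}.

\subsection{The need for anchors}

The following example uses multivalued functions, as does the counterexample in
\cite{KR}.

\begin{exm}\label{ex:annulus}
Let $\Omega=\{x\in\re^2:1<|x|<2\}$, with first Dirichlet eigenvalue $\lambda_1$.
Choose $\lambda\in(\lambda_1,\lambda_1+\frac1{16})$ that is not an eigenvalue.
Consider $\Delta u=-\lambda u$ in case (B) with $M=1$. Assumption~\ref{ass}
holds, and $Z_h=\{0\}$ for small $h$ by Lemma~\ref{lem:comp}. Replace the blocks
by any sets of diameter less than one such that each stencil lies in one of them.
We claim that for all small $h$ and at every order there is a local solution with
$\max_xL(u(x)^2)=\frac12$.

Let $\lambda_h(\theta)$ be the least eigenvalue of $-\Delta_h$ on multivalued
grid functions that are multiplied by $e^{\mathrm i\theta}$ after one turn around
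the hole. It is continuous in $\theta$. Smooth test functions show that
$\limsup\lambda_h(0)\le\lambda_1$.

Suppose $\lambda_h(\pi)\le\lambda$ along a sequence $h\to0$, and take
eigenfunctions $\varphi$ with $\max|\varphi|=1$. For nearby nodes,
$\operatorname{Re}\big(\varphi(x)\overline{\varphi(y)}\big)$ does not depend on
the local branch. Lemma~\ref{lem:grad} applies to this form, and bounds the
differences of $\varphi$. A subsequence converges to a nonzero Dirichlet
eigenfunction on the double cover that changes sign after one turn. Its angular
frequencies have absolute value at least $\frac12$, so its eigenvalue is at least
$\lambda_1+\frac1{16}$. This is a contradiction.

So for small $h$ there is $\theta$ with $\lambda_h(\theta)=\lambda$. Take an
eigenfunction $\varphi$ with $\max|\varphi|=1$. On each block choose a branch and
put
\[
L(q)=\frac1{2\pi}\int_0^{2\pi}q\big(\operatorname{Re}(e^{\mathrm i\alpha}\varphi)\big)\,d\alpha .
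\]
Changing the branch only shifts $\alpha$, so these definitions agree on overlaps.
Thus $L$ is a local solution of every order, and $L(u(x)^2)=|\varphi(x)|^2/2$.
\end{exm}

\section{Conclusions and discussions}

After the blocks are enlarged by a bounded number of nodes, the sparse least
squares relaxation of \cite{ND} finds all real solutions of a discretized
elliptic system at an order that does not grow under mesh refinement. Elliptic
regularity does the work that is usually done by the running intersection
property.

These are exactness results in exact arithmetic, and we report no numerical
experiments. The constant in the size $O(N)$ can be very large. The anchor
spacing and the constant in Theorem~\ref{thm:kappa} can be computed from the
proofs, but the order in Theorem~\ref{thm:main} comes from a compactness
argument. We do not know whether the linear dependence on $\kappa$ is optimal.
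We also do not know whether, for $d\ge2$, the sets $Q_x$ can be replaced by the
$(2d+1)$-point stencils. The proof of Lemma~\ref{lem:grad} needs positivity on
lattice squares, and unstructured meshes would need a substitute for that step.

\end{document}
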